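# On the Hardness of Bypassing Determinantal Instruments in Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphical identification criterion can be hard to check even when the effects it identifies are easy to identify by other means. Kumor, Chen and Bareinboim proved that finding a determinantal instrument (tsIV) is NP-complete, but their own polynomial-time algorithm identifies the target in every graph of that reduction. We ask whether some efficient algorithm returns a formula, of any shape, for every effect that has a tsIV. We show that the answer is no, under average-case hardness assumptions. If the formulas have polynomial degree and coefficient length, such an algorithm solves noisy 3XOR with $n^{3/2-\varepsilon}$ random equations. If they are arbitrary arithmetic circuits, it either solves the same problem modulo a large prime or factors integers. An effect can therefore be a ratio of two covariance minors while no formula for it can be found efficiently. This holds even in graphs with no directed path of length two.

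## 1 Introduction

To learn a causal effect from observational data, an analyst first needs an *estimand*: an expression in observable quantities that equals the effect. In a linear structural causal model (SCM), the observable quantity is the covariance matrix $\Sigma$, and the effects are the coefficients $\lambda_{xy}$ of a known causal graph.

Most algorithms that produce estimands search the graph for a pattern. Instrumental sets (IS; Brito & Pearl, 2002), the half-trek criterion (HTC; Foygel et al., 2012), auxiliary variable sets (AVS; Chen et al., 2016) and instrumental cutsets (IC; Kumor et al., 2019) can all be found in polynomial time. Kumor et al. (2019) proved that two other patterns are NP-complete to find. These are the simple conditional instrumental set (scIS) and the tsIV of Weihs et al. (2018).

Hardness of a pattern does not prevent us from reaching its conclusions in another way. The graphs in the reduction of Kumor et al. are solved by auxiliary variables whether or not the encoded formula is satisfiable. The polynomial-time ACID algorithm (Kumor et al., 2020) later subsumed scIS altogether. ACID does miss some effects that have a tsIV (van der Zander et al., 2022). This suggests the question we study: *can the search for a tsIV be bypassed as well?*

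Existing complexity results do not answer it. Dörfler et al. (2024) placed generic identifiability in PSPACE and proved that deciding uniqueness at a given numerical $\Sigma$ is $\forall\mathbb R$-hard. Their lower bound uses special covariance matrices, which a generic estimand may ignore. Hollering et al. (2026) find formulas of any fixed degree in quasi-polynomial time, whereas the degree of a tsIV formula can grow with the graph.

| Criterion | Finding the pattern | Estimands in polynomial time? |
|---|---|---|
| IS, HTC, AVS, IC | polynomial | yes |
| scIS | NP-complete | yes, by ACID |
| tsIV | NP-complete | **? → no** |

*Table 1: The bold entry is established here, under the assumptions of Section 5.*

This paper makes three contributions:

- We introduce *cover graphs*, in which a tsIV is hidden by an exact cover. Every estimand for the target, however it was derived, yields a polynomial that detects linear structure beneath low-rank noise.
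- We show that a random system of sparse linear equations gives a cover graph with a tsIV, with high probability.
- We turn any estimand for this graph into a test for whether the equations are nearly satisfiable. This gives a conditional lower bound against all algorithms that output rational formulas.

## 2 Preliminaries

An acyclic causal graph $G=(V,D,B)$ has directed edges $D$ and bidirected edges $B$. Its parameters are $\theta=(\Lambda,\Omega)$, where $\Lambda$ is supported on $D$, and $\Omega$ is symmetric and supported on $B$ and the diagonal. The covariance matrix is
$$\Sigma(\theta)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.$$
Its entries are polynomials in $\theta$, so we may also evaluate them at complex parameters.

The flow graph $G_{flow}$ has two nodes $v,v'$ for each $v\in V$, all of capacity 1, and an edge $v\to v'$. Each $v\to w$ in $G$ contributes $w\to v$ and $v'\to w'$. Each $v\leftrightarrow w$ contributes $v\to w'$ and $w\to v'$.

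**Definition 2.1** (Weihs et al., 2018). Sets $S\subseteq V$ and $T\subseteq V\setminus\{x,y\}$ with $|S|=|T|+1$ form a **tsIV** for $\lambda_{xy}$ if

1. $T$ contains no descendant of $y$,
2. the max flow from $S$ to $T'\cup\{x'\}$ is $|S|$, and
3. after deleting $x'\to y'$, the max flow from $S$ to $T'\cup\{y'\}$ is less than $|S|$.

In this case $\lambda_{xy}=\det\Sigma_{S,T\cup\{y\}}/\det\Sigma_{S,T\cup\{x\}}$ generically.

**Definition 2.2.** An **estimand** for $\lambda_{xy}$ is a pair of arithmetic circuits computing polynomials $f,g$ such that
$$g(\Sigma(\theta))\not\equiv0,\qquad f(\Sigma(\theta))\equiv\lambda_{xy}\,g(\Sigma(\theta)).$$
The circuits use the entries of $\Sigma$, the constant 1, and the gates $+,-,\times$.

A randomized algorithm **covers tsIV** if, given $G$ and an edge that has a tsIV, it returns an estimand with probability at least $2/3$. It is **tame** if the degrees and coefficient bit lengths of its outputs $f,g$ are polynomial in $|V|$.

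Allowing division gates changes nothing, since numerators and denominators can be computed separately. Estimands can thus invert matrices and reuse earlier results. The algorithm need not find a tsIV, and may do anything when none exists.

**Definition 2.3.** Fix $\varepsilon\in(0,1/10)$. The problem $\mathbf{3LIN}_p(\varepsilon)$ has $n$ variables, $m=\lceil n^{3/2-\varepsilon}\rceil$ equations, and noise rate $\eta=n^{-5\varepsilon}$. Draw independent uniform triples $h_1,\dots,h_m\subset[n]$, and let $A$ have their indicator vectors $a_i$ as rows. Given $(p,A,b)$, the task is to distinguish two cases:

- *Null:* $b$ is uniform in $\mathbb F_p^m$.
- *Planted:* $b=As+\nu$ with $s$ uniform. Independently, each $\nu_i$ is a uniform nonzero value with probability $\eta$, and zero otherwise.

The *advantage* of a test is the difference between its acceptance probabilities in the two cases.

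## 3 Hiding a tsIV in an Exact Cover

We begin with a small example. Let $z$ have both a directed and a bidirected edge to each of $r,u,c,y$. Add $r\leftrightarrow u$ and $c\leftrightarrow y$, and a node $x$ with $x\to y$, $x\leftrightarrow y$ and $x\leftrightarrow u$. Given $z$, the partial covariances between the "rows" $r,u$ and the "columns" $c,y$ have the form
$$\begin{pmatrix}P_rQ_c&P_rQ_y\\ P_uQ_c&P_uQ_y+\lambda_{xy}\sigma_{ux}\end{pmatrix}.$$
The effect is the value whose removal restores rank one. This is the tsIV $S=\{z,r,u\}$, $T=\{z,c\}$.

Our construction makes it hard to decide which rows and columns belong in such a matrix. As in Dörfler et al. (2024), missing bidirected edges in a two-layer graph act as bilinear equations.

**Definition 3.1** (Cover Graph). Let $\mathcal E$ be a finite set and $\mathcal A$ a family of nonempty subsets, called *tiles*. Some singleton tiles are marked *noisy*, and all other tiles are *clean*. Let $k,\rho\ge1$ and $d=k\rho+1$. Using an extra index $0$, construct a graph as follows:

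1. Add a set $Z_e$ of $d$ nodes for each $e\in\mathcal E$. Add a set $W_a$ of $\rho$ nodes for $a=0$ and for each noisy tile $a$. These nodes are the *roots*. Put $W_a=\emptyset$ for clean $a$, $Z_a=\bigcup_{e\in a}Z_e$ for each tile $a$, and $Z_0=\bigcup_{e\in\mathcal E}Z_e$.
2. For each tile $a$, add $d|a|$ *rows* $R_a$ and $d|a|$ *columns* $K_a$. Add $d$ rows $R_0$ and $d$ columns $K_0$.
3. For $a\in\mathcal A\cup\{0\}$, $z\in Z_a\cup W_a$ and $v\in R_a\cup K_a$, add $z\to v$ and $z\leftrightarrow v$.
4. Add bidirected edges between any two rows and between any two columns. Add all bidirected edges between $R_a$ and $K_{a'}$ when $a,a'$ are distinct intersecting tiles.
5. Fix $u\in R_0$ and $y\in K_0$. Add a node $x$ with $x\to y$, $x\leftrightarrow y$ and $x\leftrightarrow u$.

**Theorem 3.1.** *If $\mathcal E$ can be partitioned into tiles, fewer than $k$ of which are noisy, then $\lambda_{xy}$ has a tsIV in the cover graph.*

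Informally, each element carries an unknown $d\times d$ matrix. A clean tile reveals the sum of its elements' matrices, and a noisy tile reveals it up to an error of rank $\rho$. The block $R_0\times K_0$ reveals the sum over all elements, with a similar error and one entry shifted by $\lambda_{xy}\sigma_{ux}$. Subtracting the tiles of a partition leaves an error of rank less than $d$, so a determinant recovers the shift.

Other estimands could work quite differently. The next theorem describes what all of them must accomplish.

Call $d\times d$ complex matrices $(\Phi_e)_{e\in\mathcal E}$ a **potential** if they sum to zero on every clean tile. Let $C$ consist of $d\times d$ matrices $C_a$, one for $a=0$ and one for each noisy tile. We say that $C$ is **near a potential** if some potential satisfies
$$\operatorname{rank}\Big(C_0-\sum_{e\in\mathcal E}\Phi_e\Big)\le\rho,\qquad \operatorname{rank}(C_{\{e\}}-\Phi_e)\le\rho\ \text{ for every noisy }\{e\}.$$

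**Theorem 3.2.** *From any estimand for $\lambda_{xy}$ in a cover graph, one can construct in polynomial time a circuit for a nonzero integer polynomial $F(C,\xi)$ such that $F(C,\cdot)\equiv0$ whenever $C$ is near a potential. Here $\xi$ denotes additional variables. Polynomial bounds on degree and coefficient length carry over from the estimand to $F$.*

An estimand only has to work generically, so it may evaluate to $0/0$ at every covariance matrix that a reduction can construct. The proof avoids this problem by using $f-\lambda g$, which must vanish on the whole model, including its degenerate points.

Auxiliary variables offer no help in these graphs:

**Lemma 3.1.** *In a cover graph, no directed-edge coefficient other than $\lambda_{xy}$ is generically identifiable.*

## 4 Obtaining tsIVs from Random Equations

Fix $\varepsilon$, and from now on let
$$k=\lceil n^{2.2\varepsilon}\rceil,\qquad \rho=\lceil3/\varepsilon\rceil,\qquad d=k\rho+1.$$
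Feige, Kim and Ofek (2006) showed that random sparse systems have short linear dependencies modulo 2. Such dependencies serve as secret keys in the cryptosystem of Applebaum, Barak and Wigderson (2010). We need a version over the integers, with signs chosen in advance.

**Lemma 4.1.** *Let $A$ be as in Definition 2.3, and let $\chi\in\{\pm1\}^m$ be uniform. With probability $1-o(1)$, there is a nonempty $I\subseteq[m]$ with $|I|\le k$ and $\sum_{i\in I}\chi_ia_i=0$.*

Given $A$, $\chi$ and an index $i_0$, we build a cover graph without knowing $I$. Its elements are the pairs $(i,j)$ with $j\in h_i$, together with an element $o_i$ for each $i\ne i_0$. Its tiles are

- the noisy tile $\{o_i\}$, for each $i\neq i_0$;
- the clean tile $\{o_i\}\cup\{(i,j):j\in h_i\}$, for each $i\ne i_0$;
- the clean tile $\{(i,j),(i',j)\}$, whenever $j\in h_i\cap h_{i'}$ and $\chi_i=-\chi_{i'}$.

The first kind of tile selects an equation, the second discards it, and the third cancels two occurrences of a variable. If $i_0\in I$, the graph has a tsIV. Its potentials encode the right-hand sides of satisfiable systems, and sparse noise gives errors of low rank. Low-rank noise plays a related role in the cryptosystem of Chatterjee, Mu and Vasudevan (2025).

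Call a sequence of subsets of $[m]$ **light** if no index belongs to more than $\rho$ of them.

**Theorem 4.1.** *Suppose a polynomial-time algorithm covers tsIV on cover graphs. Then, given a random $A$, one can find in polynomial time, with probability $1-o(1)$, a circuit for a nonzero integer polynomial $F(b^1,\dots,b^{d^2},\xi)$. Each $b^t$ has $m$ coordinates, and:*

> $(\star)$ *For every light sequence $N_1,\dots,N_{d^2}$, substituting $b^t=As^t+\nu^t$ for all $t$ gives the zero polynomial. Here $s^t$ is a vector of indeterminates, and $\nu^t$ has indeterminates on $N_t$ and zeros elsewhere.*

*If the algorithm is tame on cover graphs, $F$ has polynomial degree and coefficient length.*

## 5 On Bypassing the Search for tsIVs

We can now state the main result.

**Theorem 5.1.** *Suppose a polynomial-time algorithm covers tsIV, even just on cover graphs. Then for every $\varepsilon\in(0,1/10)$:*

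**(a)** *If the algorithm is tame on these graphs, a randomized polynomial-time test solves $\mathrm{3LIN}_2(\varepsilon)$ with advantage at least $1/5$ for all large $n$.*

**(b)** *Without tameness, at least one of the following holds for each fixed $\gamma>0$:*

- *A randomized polynomial-time test solves $\mathrm{3LIN}_p(\varepsilon)$ with advantage at least $1/5$ for all large $n$, where $p$ is a uniform prime below $2^{\lceil n^\gamma\rceil}$.*
- *A randomized polynomial-time algorithm factors the product of two independent uniform primes below $2^j$, with probability $1/\mathrm{poly}(j)$, for infinitely many $j$.*

The problem in (a) is noisy 3XOR, also called sparse LPN. Its hardness is a widely used assumption (Alekhnovich, 2003; Applebaum et al., 2010). Polynomial-time algorithms are known from about $n^{3/2}$ equations (Feldman et al., 2015). At our density and noise rate, the known algorithms take subexponential time (Raghavendra et al., 2017; Chen et al., 2025). Hardness for a single $\varepsilon$ suffices, for example with $n^{1.46}$ equations and noise rate $n^{-0.2}$.

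Our equations are uniformly random, so the easy expander instances of Błasiok et al. (2026) do not affect this assumption. The large-modulus problem in (b) is the direct analogue of (a), though it has been studied less.

**Corollary 5.1.** *If $\mathrm{3LIN}_2(\varepsilon)$ is hard for some $\varepsilon$, no tame polynomial-time algorithm covers tsIV. If factoring is hard and the large-modulus problem is hard for some $\varepsilon,\gamma$, no polynomial-time algorithm covers tsIV.*

Part (a) also applies to recursive methods such as IC and ACID, although recursion can produce exponential degree on general graphs. By Lemma 3.1, a cover graph has no other direct or total effect to identify first. A method that proceeds from effect to effect by tame steps is therefore tame on these graphs.

### 5.1 From a Polynomial to a Test

The polynomial $F$ takes $d^2$ right-hand sides, while a test receives only one. We generate the others ourselves. A plain hybrid argument would lose a factor $d^2$ in advantage, so we choose them adaptively.

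Suppose we can draw samples, each with an associated noise set $N\subseteq[m]$ satisfying $\Pr[i\in N]\le\eta$ for all $i$. Let $\mathcal T$ be any randomized test on sequences of samples.

> **Algorithm 1:** Grow$(\mathcal T,L)$
>
> 1. Start with the empty sequence $\pi$.
> 2. Draw $n$ independent samples, and run $\mathcal T$ on $\pi$ extended by each one.
> 3. If fewer than $n/20$ extensions are accepted, *stall* and return $\pi$.
> 4. Otherwise, append a uniformly chosen accepted sample to $\pi$.
> 5. If $|\pi|=L$, return $\pi$. Otherwise go to step 2.

**Lemma 5.1.** *Let $L=O(d^2\log n)$. With probability $1-o(1)$, one of the following occurs:*

1. *Grow stalls at a sequence whose extension by a fresh sample is accepted with probability at most $1/10$.*
2. *Grow reaches length $L$, and its noise sets are light.*

We will use tests that check whether $F$ is still nonzero after the samples are substituted. Property $(\star)$ then excludes the second outcome, and the first gives a test that usually rejects planted inputs.

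## 6 Conclusion

Under the stated assumptions, no improvement to polynomial-time identification algorithms will yield estimands for all effects that have a tsIV. This separates tsIV from scIS, although one reduction proved both NP-complete. The lower bound concerns finding rational formulas. We leave open whether all these effects can be efficiently certified as identifiable without a formula, or estimated by numerical optimization.

## A Appendix

### A.1 Results from Previous Works

**Lemma A.1** (Schwartz–Zippel; Schwartz, 1980). *A nonzero polynomial of degree at most $\delta$ over a finite field $\mathbb F$ vanishes at a uniform point with probability at most $\delta/|\mathbb F|$. Whether an integer circuit computes the zero polynomial can be tested in randomized polynomial time. The test has exponentially small error and never declares the zero polynomial nonzero.*

**Theorem A.1** (Alweiss et al., 2021, Theorem 1.9 with $\alpha=1/2$). *There is a constant $c_0$ such that the following holds for all sufficiently large $w$ and all $0<\beta<1$. Let $\mathcal F$ be a family of sets of size $w$ with*
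$$|\mathcal F|\ge\big(c_0(\log w\log\log w+\log^2(1/\beta))\big)^w.$$
*Then there is a set $K$ with $|K|<w$ such that, with probability greater than $1-\beta$, a uniformly random subset of the ground set contains $E\setminus K$ for some $E\in\mathcal F$ with $K\subset E$.*

### A.2 Cover Graphs

**Proof of Theorem 3.1.** Let $\mathcal C$ be the partition, and put
$$Y=Z_0\cup W_0\cup\bigcup_{a\in\mathcal C}W_a,\qquad h=|Y|-|Z_0|\le k\rho=d-1.$$
Let $\hat R$ consist of $\bigcup_{a\in\mathcal C}R_a$ and $h$ nodes of $R_0\setminus\{u\}$. Let $\hat K$ consist of $\bigcup_{a\in\mathcal C}K_a$ and $h$ nodes of $K_0\setminus\{y\}$. Then $|\hat R|=|\hat K|=|Y|$. We check Definition 2.1 for
$$S=Y\cup\hat R\cup\{u\},\qquad T=Y\cup\hat K.$$
Condition 1 holds because $y$ has no children.

For condition 2, we match $\hat R$ to $Y$ along bidirected edges. For clean $a\in\mathcal C$, match $R_a$ to $Z_a$. For noisy $a\in\mathcal C$, match $R_a$ to $W_a$ and to $d-\rho$ nodes of $Z_a$. The $h$ unmatched roots lie in $Z_0\cup W_0$, and we match them to the chosen nodes of $R_0$. Match $\hat K$ to $Y$ in the same way.

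The matchings give edges $r\to z'$ and $z\to c'$ in $G_{flow}$. Together with $u\to x'$, these are $2|Y|+1=|S|$ disjoint paths from $S$ to $T'\cup\{x'\}$.

For condition 3, consider a path from $S$ that avoids $Y\cup Y'$. It starts at a row, all of whose parents lie in $Y$. Its first edge therefore leads to $x'$, to the primed copy of a row, or to the primed copy of a column whose tile is outside $\mathcal C$. None of these nodes is in $T'\cup\{y'\}$, and none has an outgoing edge once $x'\to y'$ is deleted. Thus $Y\cup Y'$ is a cut of size $|S|-1$. ∎

We next describe the covariance matrices of a cover graph. Let $H$ be the set of roots, and let $O$ consist of the rows $R$, the columns $K$, and $x$. For a symmetric matrix $M$ indexed by $O$, write $M_{aa'}$ for its $R_a\times K_{a'}$ block. Up to symmetry, we divide its entries into three kinds:

- The *forced zeros* are $M_{aa'}$ for disjoint tiles $a,a'$, and $M_{xv}$ for $v\notin\{x,u,y\}$.
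- The *tied blocks* are $M_{00}$ and, for each tile $a$, the blocks $M_{0a},M_{aa},M_{a0}$.
- All other entries are *free*. They lie on the diagonal or on bidirected edges.

Given $d\times d$ matrices $P_e,Q_e$, let $P_a$ place the $P_e$ with $e\in a$ side by side, and let $Q_a$ stack the corresponding $Q_e$. Thus $P_aQ_a=\sum_{e\in a}P_eQ_e$.

Call $M$ **feasible** if it has the forced zeros and there are $P_e,Q_e$ and square matrices $U_a,V_a$ of order $d|a|$ such that, for all tiles $a$,
$$M_{0a}=P_aV_a,\qquad M_{a0}=U_aQ_a,\qquad \operatorname{rank}(M_{aa}-U_aV_a)\le|W_a|,$$
$$\operatorname{rank}\Big(M_{00}-\sum_eP_eQ_e\Big)\le\rho.$$

Below, $\Delta$ is a diagonal matrix indexed by $H$, and $\Gamma$ is an $H\times O$ matrix supported on the directed edges. Let $J_\lambda$ be the identity matrix on $O$ with $\lambda$ added in position $(y,x)$. Define
$$\Psi(\lambda,\Delta,\Gamma,M)=\begin{pmatrix}\Delta&\Delta\Gamma\\ \Gamma^T\Delta&\Gamma^T\Delta\Gamma+J_\lambda MJ_\lambda^T\end{pmatrix}.$$

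**Lemma A.2.** *The matrices $\Sigma(\theta)$ with $\theta$ complex, $\Omega_{HH}$ invertible and $\lambda_{xy}=\lambda$ are exactly the matrices $\Psi(\lambda,\Delta,\Gamma,M)$ with $\Delta$ invertible and $M$ feasible.*

*Proof.* The structural equations give $X_H=\epsilon_H$ and $X_O=J_\lambda(\Lambda_{HO}^TX_H+\epsilon_O)$. No root is adjacent to $x$, so $\Sigma(\theta)=\Psi(\lambda,\Delta,\Gamma,M)$ with
$$\Delta=\Omega_{HH},\qquad\Gamma=\Lambda_{HO}+\Delta^{-1}\Omega_{HO},\qquad M=\Omega_{OO}-\Omega_{OH}\Delta^{-1}\Omega_{HO}.\tag{1}$$
Put $P=-\Omega_{RH}\Delta^{-1}$ and $Q=\Omega_{HK}$. These are arbitrary matrices supported on the edges in step 3 of Definition 3.1.

The zero pattern of $\Omega_{OO}$ is equivalent to two conditions. First, $M_{xv}=0$ for $v\notin\{x,u,y\}$. Second, $M_{rc}=(PQ)_{rc}$ for every row $r$ and column $c$ without a bidirected edge.

Set $P_e=P_{R_0,Z_e}$, $Q_e=Q_{Z_e,K_0}$, $U_a=P_{R_a,Z_a}$ and $V_a=Q_{Z_a,K_a}$. Disjoint tiles share no roots. The roots in $W_a$ contribute an arbitrary matrix of rank at most $|W_a|$ to block $aa$, and nothing to other blocks. Hence the two conditions can be met exactly when $M$ is feasible. Given such $P,Q$, we recover $\Omega_{HO}$ from them, and then $\Lambda_{HO}$ and $\Omega_{OO}$ from (1). ∎

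The next proof uses a vanishing polynomial as a test, a viewpoint familiar from algebraic natural proofs (Grochow et al., 2017; Forbes et al., 2018).

**Proof of Theorem 3.2.** Let $\xi$ consist of indeterminates for $\lambda,\Delta,\Gamma$, all $P_e,Q_e,U_a,V_a$, and the free entries of $M$. Define $M(C,\xi)$ to have the forced zeros, these free entries, and the tied blocks
$$M_{00}=\sum_eP_eQ_e+C_0,$$
$$(M_{0a},M_{aa},M_{a0})=\begin{cases}(P_aV_a,\ U_aV_a,\ U_aQ_a)&a\text{ clean},\\ (V_a,\ U_aV_a,\ U_a(P_eQ_e+C_a))&a=\{e\}\text{ noisy}.\end{cases}\tag{2}$$
Given the estimand $(f,g)$, put
$$F(C,\xi)=f(\Psi)-\lambda\,g(\Psi),\qquad\Psi=\Psi(\lambda,\Delta,\Gamma,M(C,\xi)).$$
The entries of $\Psi$ are integer polynomials of constant degree with polynomially bounded coefficients. This gives the claims about running time, degree and coefficient length.

*$F$ is nonzero.* Suppose $F\equiv0$. With the $P_e,Q_e$ fixed, $M_{00}$ takes every value. Independently, each noisy triple in (2) takes every value whose first two matrices are invertible. By continuity, $f=\lambda g$ at $\Psi(\lambda,\Delta,\Gamma,M)$ whenever $M$ has the forced zeros and its clean triples have the form (2).

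Choose $\theta$ with $g(\Sigma(\theta))\ne0$ and $\Omega_{HH}$ invertible. By Lemma A.2, $\Sigma(\theta)=\Psi(\lambda_{xy},\Delta,\Gamma,M)$ with $M$ feasible. Let $\hat M=J_{-1}MJ_{-1}^T$. Up to symmetry, it differs from $M$ only at $(u,y)$, which lies in $M_{00}$, and at the free entries $(x,y)$ and $(y,y)$. So the previous paragraph applies to $\hat M$.

Since $\Psi(\lambda_{xy}+1,\Delta,\Gamma,\hat M)=\Sigma(\theta)$, we get $f=(\lambda_{xy}+1)g$ at $\Sigma(\theta)$. This contradicts $f=\lambda_{xy}g$ and $g\ne0$.

*$F$ vanishes near potentials.* Fix $C$ near the potential $\Phi$. It suffices to consider generic $\xi$. We may therefore assume that $\Delta$, all $P_aQ_a$, and all $P_eQ_e+\Phi_e$ are invertible. We show that $M(C,\xi)$ is feasible using the new factors
$$\tilde P_e=I,\qquad\tilde Q_e=P_eQ_e+\Phi_e.$$

- For the block $00$, the matrix $M_{00}-\sum_e\tilde P_e\tilde Q_e=C_0-\sum_e\Phi_e$ has rank at most $\rho$.

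- For a noisy tile $a=\{e\}$, let $E=C_a-\Phi_e$, $\tilde V_a=V_a$ and $\tilde U_a=U_a(I+E\tilde Q_e^{-1})$. Then $M_{0a}=\tilde P_a\tilde V_a$ and $M_{a0}=\tilde U_a\tilde Q_a$. The matrix $M_{aa}-\tilde U_a\tilde V_a=-U_aE\tilde Q_e^{-1}V_a$ has rank at most $\rho$.

- For a clean tile $a$, the product $\tilde P_a\tilde Q_a=P_aQ_a$ is invertible. Therefore
$$\mathbb C^{d|a|}=\operatorname{im}Q_a\oplus\ker P_a=\operatorname{im}\tilde Q_a\oplus\ker\tilde P_a.$$
Choose an invertible $\Theta$ with $\Theta Q_a=\tilde Q_a$ that maps $\ker P_a$ onto $\ker\tilde P_a$. Then $\tilde P_a\Theta=P_a$, as one checks on each summand. The factors $\tilde V_a=\Theta V_a$ and $\tilde U_a=U_a\Theta^{-1}$ reproduce all three blocks exactly.

By Lemma A.2, $\Psi=\Sigma(\theta)$ for some complex $\theta$ with $\lambda_{xy}=\lambda$. The identity in Definition 2.2 gives $F(C,\xi)=0$. ∎

**Proof of Lemma 3.1.** In the proof of Lemma A.2, replace $(P,Q)$ by $(tP,t^{-1}Q)$ while keeping $\lambda,\Delta,\Gamma,M$ fixed. The covariance matrix is unchanged, and $\Omega$ stays positive definite for real $t$ near 1. By (1), every coefficient on an edge out of a root generically varies with $t$. ∎

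### A.3 Random Equations

The following proof uses a signed version of the Kikuchi graph (Wein et al., 2019), which Guruswami et al. (2022) used to find dependencies modulo 2.

**Proof of Lemma 4.1.** Extend $h_1,h_2,\dots$ to an infinite independent sequence. Take two consecutive batches from its start, with independent Poisson sizes of mean $m/4$. With probability $1-o(1)$, both batches lie within the first $m$ equations. The numbers of occurrences of each triple in each batch are independent Poisson variables of mean $\Theta(n^{-3/2-\varepsilon})$. Put $\psi_i=-1$ on the second batch and $\psi_i=1$ elsewhere.

Fix disjoint sets $V_+,V_-,V_0\subset[n]$ of size $\lfloor n/3\rfloor$. Let $\ell=\lceil n^{2.1\varepsilon}\rceil$ and $t=\lceil\ell\log_2n\rceil$. A *state* is a pair of $\ell$-sets $X_+\subset V_+$ and $X_-\subset V_-$. There are at most $n^{2\ell}\le4^t$ states.

A *center* $c\in V_0$ is *available* at a state if there are triples
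$$h_i=\{\alpha',\beta,c\}\text{ in the first batch},\qquad h_{i'}=\{\alpha,\beta',c\}\text{ in the second},$$
where $\alpha\in X_+$, $\beta\in X_-$, $\alpha'\in V_+\setminus X_+$ and $\beta'\in V_-\setminus X_-$. Fix one such pair for each state and available center. The associated *move* replaces $\alpha$ by $\alpha'$ and $\beta$ by $\beta'$. It changes the vector $\mathbf 1_{X_+}-\mathbf 1_{X_-}$ by $a_i-a_{i'}$.

For a fixed state and center, each batch contains a suitable triple with probability $\Theta(\ell n^{-1/2-\varepsilon})$. These events are independent across batches and centers. The number of available centers is thus binomial, with mean
$$\mu=\Theta(\ell^2n^{-2\varepsilon})=\Theta(\ell n^{0.1\varepsilon}).$$
By the Chernoff bound, every state has at least $\mu/2$ available centers, except with probability $n^{2\ell}e^{-\mu/8}=o(1)$.

Fix an initial state. Since $t=o(\mu)$, there are at least $(\mu/4)^t$ walks of $t$ moves with distinct centers. At most $t!\le t^t$ of them share a set of centers. Hence at least
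$$\big(\mu/(16t)\big)^t\ge\big(n^{0.04\varepsilon}\big)^{2t}$$
walks have different sets of centers and the same final state, for large $n$.

Each walk uses $2t$ distinct equations, which determine its centers. We obtain a family $\mathcal F$ of at least $(n^{0.04\varepsilon})^{2t}$ sets of size $2t$, such that $\sum_{i\in E}\psi_ia_i$ is the same for all $E\in\mathcal F$.

Apply Theorem A.1 with failure probability $1/n$, obtaining a set $K$. The set $\{i:\chi_i=\psi_i\}$ is uniform and independent of $\mathcal F$, and so is its complement. With probability at least $1-2/n$, there are therefore $E_1,E_2\in\mathcal F$, both containing $K$, with $\chi=\psi$ on $E_1\setminus K$ and $\chi=-\psi$ on $E_2\setminus K$.

These two sets are nonempty and disjoint. Their union $I$ has size at most $4t\le k$, and
$$\sum_{i\in I}\chi_ia_i=\sum_{i\in E_1}\psi_ia_i-\sum_{i\in E_2}\psi_ia_i=0.\qquad∎$$

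**Proof of Theorem 4.1.** Draw $\chi$, and construct the cover graph of Section 4 for each $i_0\in[m]$. These graphs have polynomial size.

Suppose $I$ is as in Lemma 4.1 and $i_0\in I$. Choose the four-element tile for each $i\notin I$, and the noisy tile for each $i\in I\setminus\{i_0\}$. The uncovered elements are the $(i,j)$ with $i\in I$. For each $j$, equally many of them have $\chi_i=1$ and $\chi_i=-1$, so they can be partitioned into two-element tiles. Only $|I|-1<k$ noisy tiles are used, and Theorem 3.1 gives a tsIV.

Run the algorithm $n$ times on each graph, and check its outputs against Definition 2.2 by identity testing. With probability $1-o(1)$, this finds an estimand for some $i_0$. Apply Theorem 3.2 to it, and make the invertible substitution
$$C_{\{o_i\}}=-\chi_iY_i\quad(i\ne i_0),\qquad C_0=\chi_{i_0}Y_{i_0}.$$
Number the positions of a $d\times d$ matrix by $t\in[d^2]$, and let $b^t_i$ be entry $t$ of $Y_i$. This defines a nonzero polynomial $F(b^1,\dots,b^{d^2},\xi)$.

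To verify $(\star)$, assign arbitrary complex values to the indeterminates in $s^t$ and $\nu^t$. Let $S_j$ be the matrix with entries $s_j^t$. By lightness, $Y_i-\sum_{j\in h_i}S_j$ has at most $\rho$ nonzero entries, and so has rank at most $\rho$. Define
$$\Phi_{(i,j)}=\chi_iS_j,\qquad\Phi_{o_i}=-\chi_i\sum_{j\in h_i}S_j.$$
These matrices sum to zero on every clean tile, and their total is $\chi_{i_0}\sum_{j\in h_{i_0}}S_j$. Thus $C$ is near a potential, and $F$ vanishes. ∎

### A.4 Hardness of Finding Estimands

**Proof of Lemma 5.1.** If a fresh extension is accepted with probability greater than $1/10$, Hoeffding's inequality bounds the probability of stalling in that round by $e^{-n/200}$. Summed over all rounds, this is $o(1)$.

Fix $i\in[m]$. In each round, the expected number of samples whose noise set contains $i$ is at most $\eta n$. A sample is appended only after a uniform choice among at least $n/20$ samples. So, conditional on the past, a noise set containing $i$ is appended with probability at most $20\eta$.

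The probability that some index is appended more than $\rho$ times is therefore at most $m(20\eta L)^{\rho+1}$. For large $n$ we have $20\eta L\le n^{-\varepsilon/2}$, so this bound is at most $mn^{-3/2}=o(1)$. ∎

**Proof of Theorem 5.1(a).** Given $(A,b)$, obtain $F$ from Theorem 4.1. Let $\delta=\mathrm{poly}(n)$ bound its degree. Choose $w\ge2$ with $w=O(\log n)$ and $0.8^w\delta<1$. Write $\mathbb F_{2^w}=\mathbb F_2[\alpha]/(\varphi)$, where $\varphi$ is monic with coefficients in $\{0,1\}$.

*Reduction modulo 2.* Let $2^v$ be the largest power of two dividing every coefficient of $F$. The polynomial $\bar F=(F/2^v)\bmod2$ is nonzero and satisfies $(\star)$.

Lift any point over $\mathbb F_{2^w}$ to $\mathbb Z[\alpha]/(\varphi)$, using coefficients 0 and 1. By tameness, the value of $F$ there has polynomial bit length. It can be computed by running the circuit modulo a sufficiently large power of two.

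At a uniform point, this value is divisible by $2^{v+1}$ with probability at most $\delta/2^w\le1/2$. Thus $n$ trials determine $v$ with probability at least $1-2^{-n}$. We can then evaluate $\bar F$ in polynomial time.

*The test.* Write $b^t=\sum_{r=1}^w\alpha^{r-1}b^{t,r}$ with $b^{t,r}\in\mathbb F_2^m$. Order these $L=d^2w$ binary vectors lexicographically, and call $r$ the *position* of $b^{t,r}$.

For an assignment $\pi$ to an initial segment of them, let $z(\pi)$ be the probability that $\bar F=0$ when the remaining binary vectors are uniform and $\xi$ is uniform over $\mathbb F_{2^w}$. Set
$$\tau_r=1.6^r\,\delta/2^w,\qquad\text{so that }\tau_w<1.$$
If the last vector of $\pi$ has position $r$, the test $\mathcal T$ estimates $z(\pi)$ by sampling. It accepts if $z(\pi)\le1.5\,\tau_{r-1}$ and rejects if $z(\pi)>\tau_r$. The gap is inverse polynomial, so polynomial time gives exponentially small error. We absorb these errors in the $o(1)$ terms below.

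Run Grow$(\mathcal T,L)$, using planted right-hand sides for $A$ that we generate ourselves. If it reached length $L$ with light noise sets, the $d^2$ unions of those sets, one for each $t$, would also be light. Property $(\star)$ would give $z(\pi)=1>\tau_w$, so the last extension would have been rejected.

By Lemma 5.1, with probability $1-o(1)$ the procedure stalls at a sequence $\pi$ as in outcome 1. Our distinguisher accepts if $\mathcal T$ accepts $(\pi,b)$. For planted $b$, this happens with probability at most $1/10+o(1)$.

*The null case.* Let $r$ be the position occupied by $b$. We claim that $z(\pi)\le\tau_{r-1}$.

If $r>1$, this holds because $\pi$ was accepted. If $r=1$, then $\pi$ fixes only whole vectors $b^t$, and either $\pi$ is empty or $z(\pi)\le\tau_w<1$. The restricted polynomial is then nonzero, and Lemma A.1 gives $z(\pi)\le\tau_0$.

For uniform $b$, the mean of $z(\pi,b)$ is $z(\pi)$. By Markov's inequality, $z(\pi,b)\le1.5\,\tau_{r-1}$ with probability at least $1/3$. The advantage is at least $1/3-1/10-o(1)>1/5$. ∎

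A circuit of exponential degree can vanish on all of a moderately large field. The proof of (b) handles this possibility by factoring, in the spirit of Lipton (1994).

**Proof of Theorem 5.1(b).** Given $A$, obtain $F$ from Theorem 4.1. A sample is now just a set $N$ containing each index independently with probability $\eta$. For $\pi=(N_1,\dots,N_t)$, let $F_\pi$ be the integer polynomial obtained by making the substitutions of $(\star)$ for $b^1,\dots,b^t$ only. The test $\mathcal T$ accepts if identity testing declares $F_\pi$ nonzero.

Run Grow$(\mathcal T,d^2)$. Property $(\star)$ excludes outcome 2 of Lemma 5.1. So, with probability $1-o(1)$, it stalls at a sequence $\pi$ as in outcome 1.

Write $\hat F(b,\zeta)=F_\pi$, where $b=b^{|\pi|+1}$ and $\zeta$ collects all other variables. If a step fails, or identity testing does not declare $F_\pi$ nonzero, put $\hat F=1$. Then $\hat F$ is always nonzero, and its construction does not use the modulus $p$.

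The distinguisher accepts $b$ if $\hat F(b,\zeta)\not\equiv0\pmod p$ for uniform $\zeta$. A planted input with noise set $N$ is rejected whenever $\hat F=F_\pi$ and $F_{(\pi,N)}\equiv0$. Hence planted inputs are accepted with probability at most $1/10+o(1)$, for every $p$.

Let $z_j$ be the probability that $\hat F$ vanishes at a uniform point modulo a uniform prime below $2^j$. This probability includes the choice of $A$ and the construction of $\hat F$. With $j_0=\lceil n^\gamma\rceil$, null inputs are accepted with probability $1-z_{j_0}$. If $z_{j_0}\le1/2$ for all large $n$, the advantage is at least $2/5-o(1)$, and the first alternative holds.

Otherwise, $z_{j_0}>1/2$ for infinitely many $n$. Let $\kappa=\mathrm{poly}(n)$ be at least $j_0$ and at least the circuit size of $\hat F$. Then $\hat F$ has degree at most $2^\kappa$ and coefficients of magnitude at most $2^{2^\kappa}$. Any fixed nonzero coefficient therefore has at most $2^\kappa$ prime divisors.

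All but an $o(1)$ fraction of the primes below $2^{4\kappa}$ avoid these divisors and exceed $2^{2\kappa}$. Lemma A.1 gives $z_{4\kappa}=o(1)$. Consequently, for each large such $n$, some $j\in(j_0,4\kappa]$ satisfies
$$z_{j-1}-z_j\ge\frac1{16\kappa}.$$

Now let $p,q$ be independent uniform primes below $2^j$. Given $pq$, guess $n\le j^{1/\gamma}$, draw $A$, and construct $\hat F$. Evaluate it at a uniform point modulo $pq$, and return the greatest common divisor of the value and $pq$.

By the prime number theorem, $p<2^{j-1}$ with probability at least $1/3$. Given this event and a correct guess of $n$, the value is divisible by $p$ with probability $z_{j-1}$, and by $q$ with probability $z_j$. The algorithm then returns $p$ with probability at least $z_{j-1}-z_j$.

Since $n$ and $\kappa$ are polynomial in $j$, its running time is polynomial and its success probability is $1/\mathrm{poly}(j)$. This is the second alternative. ∎
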